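# Scalarization and convergence in unified set optimization via a triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Khushboo and Lalitha for unified set optimization, with a necessary correction to one of its two parts. The preference set $S$ satisfies $0\in\operatorname{cl}S$ and $S+S\subseteq S$, the objective map is continuous and compact-valued, and the perturbed feasible sets converge to a compact set. We show that the oriented distance of $S$ is subadditive, and use this to eliminate the parameter of the scalar problems. For open $S$ we obtain the upper Painlevé–Kuratowski convergence as originally stated. For closed $S$ the lower convergence is false as stated, since the perturbed scalar problems may have no solutions. We prove it under a solvability condition that is necessary and sufficient, and that holds when the perturbed feasible sets are compact. Neither part needs the original assumption that the objective values have minimal points.

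**Mathematics Subject Classification.** 49J53, 54C60, 90C31.

**Keywords.** Unified set optimization, oriented distance function, subadditivity, Painlevé–Kuratowski convergence.

## 1. Introduction

Set optimization concerns problems whose objective values are sets, compared through a set relation; see [10] for the theory and its applications. Scalarization replaces such a problem by a family of real-valued ones. A standard tool for this is the oriented distance function of Hiriart-Urruty [6], whose separation properties are collected by Zaffaroni [15].

For orders given by convex cones, Ha [4] extended the oriented distance to pairs of sets by a sup-inf formula. Chen *et al.* [3] and Jiménez *et al.* [8] characterized set relations and minimal solutions through this extension, and Huerga *et al.* [7] studied its continuity. Khushboo and Lalitha [11, 12] replaced the cone by a general preference set $S$.

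Stability theory asks whether solutions of perturbed problems approach those of the original problem. Kapoor and Lalitha [9] treated unified vector problems by means of the Gerstewitz function, and Peng *et al.* [14] treated set problems with general ordering sets by means of recession cones. The main result of Khushboo and Lalitha ([12], Thm. 5.4) concerns scalarized problems with perturbed feasible sets. It asserts lower convergence of their solutions to the minimizers of the set problem when $S$ is closed, and upper convergence when $S$ is open.

The proof in [12] is the only one known to us. It passes through nine intermediate results (Thms. 3.1, 3.9, 3.16, 3.18, 4.1, 5.2, 5.3 and Lems. 3.10, 3.13), two of which are proved by reference to [3, 8]. It also uses three quoted results.

In this paper we replace that chain by three short lemmas and one identity, all proved from the definitions. The point is that $S+S\subseteq S$ makes the oriented distance subadditive, even if $S$ is neither convex nor a cone. The resulting triangle inequality gives the continuity of the scalar objective. It also describes the solutions of the whole family of scalar problems by a condition that contains no parameter. Monotonicity lemmas, strict scalar minimizers and minimal points of the objective values are then not needed for convergence.

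We prove the upper part of the theorem in full, with one hypothesis removed. The lower part cannot be proved as printed, because it has a counterexample on the real line (Example 5.2). We show that it holds exactly when each minimizer is a limit of parameters whose perturbed scalar problems are solvable. The proof therefore covers every instance in which the printed assertion is true.

Section 2 fixes the notation. Section 3 contains the triangle inequality and the elimination of the parameter. Section 4 treats continuity, Section 5 proves the convergence theorem, and Section 6 concludes.

## 2. Preliminaries

Let $X$ and $Y$ be real normed spaces and let $\mathbb B$ be the closed unit ball of $Y$. Throughout, $S$ is a nonempty proper subset of $Y$ such that
$$0_Y\in\operatorname{cl}S\qquad\text{and}\qquad S+S\subseteq S,$$
as in Theorem 5.4 of [12]. For nonempty $A,B\subseteq Y$, the relation $A\preceq^l_S B$ of [11] means $B\subseteq A-S$. Equivalently, for each $b\in B$ there is $a\in A$ with $a-b\in S$.

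For nonempty subsets of a normed space we write
$$d(y,A):=\inf_{a\in A}\|y-a\|,\qquad e(B,A):=\sup_{b\in B}d(b,A),\qquad h(A,B):=\max\{e(A,B),e(B,A)\}.$$
The *oriented distance* [6] and its sup-inf extension [4, 12] are
$$\Delta_S(y):=d(y,S)-d(y,S^c),\qquad \mathcal D(A,B):=\sup_{b\in B}\inf_{a\in A}\Delta_S(a-b).$$

Let $F:X\rightrightarrows Y$ have nonempty values. It is *continuous* if, for each open $V\subseteq Y$, the sets $\{x:F(x)\subseteq V\}$ and $\{x:F(x)\cap V\neq\emptyset\}$ are open. We put
$$\Theta(x,u):=\mathcal D(F(x),F(u)).$$

Let $M\subseteq X$ be a nonempty feasible set. Following [12], a point $\bar x\in M$ is an *$S$-$l$-minimizer* if $x\in M$ and $F(x)\preceq^l_S F(\bar x)$ imply $x=\bar x$. These points form the set $S\text{-}l\text{-Mzer}$.

For $u\in\Omega\subseteq X$, let $\operatorname{argmin}_\Omega\Theta(\cdot,u)$ be the possibly empty set of points minimizing $\Theta(\cdot,u)$ over $\Omega$. The solutions of all these scalar problems form the set
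$$W(\Omega):=\bigcup_{u\in\Omega}\operatorname{argmin}_\Omega\Theta(\cdot,u).$$

Finally, let $(\Omega_n)$ be a sequence of subsets of $X$. The set $\operatorname{Li}(\Omega_n)$ consists of the limits of sequences with $x_n\in\Omega_n$ for all large $n$. The set $\operatorname{Ls}(\Omega_n)$ consists of the limits of sequences with $x_k\in\Omega_{n_k}$, where $n_1<n_2<\cdots$. *Lower* and *upper Painlevé–Kuratowski convergence* to $\Omega$ mean $\Omega\subseteq\operatorname{Li}(\Omega_n)$ and $\operatorname{Ls}(\Omega_n)\subseteq\Omega$, respectively.

## 3. Triangle inequality and scalar characterizations

We begin with the property of the oriented distance on which the proof rests.

**Lemma 3.1.** *For all $y,z\in Y$,*
$$\Delta_S(y+z)\le\Delta_S(y)+\Delta_S(z)\qquad\text{and}\qquad\Delta_S(y)\le\|y\|.$$
*In particular, $\Delta_S$ is 1-Lipschitz.*

*Proof.* We claim that
$$\Delta_S(y)=\inf\{\|y-c\|-r:\ c\in Y,\ r\ge0,\ c+r\mathbb B\subseteq S\}.\tag{3.1}$$
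Let $c+r\mathbb B\subseteq S$ and $t:=\|y-c\|-r$. If $t>0$, then $\Delta_S(y)\le d(y,c+r\mathbb B)=t$. If $t\le0$, then $y+|t|\mathbb B\subseteq S$, so $\Delta_S(y)=-d(y,S^c)\le t$. This proves "$\le$". For "$\ge$", if $d(y,S^c)>0$, take $c=y$ and let $r\uparrow d(y,S^c)$. Otherwise take $r=0$ and let $c$ range over $S$.

If $S$ contains $c+r\mathbb B$ and $c'+r'\mathbb B$, then it contains their sum $c+c'+(r+r')\mathbb B$. Hence (3.1) gives
$$\Delta_S(y+z)\le(\|y-c\|-r)+(\|z-c'\|-r'),$$
and taking infima proves subadditivity. Since $0_Y\in\operatorname{cl}S$, we have $\Delta_S(y)\le d(y,S)\le\|y\|$. Thus $\Delta_S(y)-\Delta_S(z)\le\Delta_S(y-z)\le\|y-z\|$. □

The next lemma passes from points to compact sets.

**Lemma 3.2.** *For nonempty compact sets $A,B,C\subseteq Y$, the value $\mathcal D(A,B)$ is finite, and:*

(i) $\mathcal D(A,C)\le\mathcal D(A,B)+\mathcal D(B,C)$.

(ii) *$\mathcal D(A,B)\le h(A,B)$ and $\mathcal D(A,A)=0$.*

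(iii) *The relation $A\preceq^l_SB$ is equivalent to $\mathcal D(A,B)\le0$ if $S$ is closed, and to $\mathcal D(A,B)<0$ if $S$ is open.*

*Proof.* Both $\Delta_S$ and $b\mapsto\min_{a\in A}\Delta_S(a-b)$ are 1-Lipschitz, so compactness gives
$$\mathcal D(A,B)=\max_{b\in B}\min_{a\in A}\Delta_S(a-b).\tag{3.2}$$

(i) Given $c\in C$, choose $b\in B$ with $\Delta_S(b-c)\le\mathcal D(B,C)$, and then $a\in A$ with $\Delta_S(a-b)\le\mathcal D(A,B)$. By subadditivity, $\Delta_S(a-c)\le\mathcal D(A,B)+\mathcal D(B,C)$.

(ii) The bound follows from $\Delta_S\le\|\cdot\|$. It gives $\mathcal D(A,A)\le0$, while (i) with $A=B=C$ gives $\mathcal D(A,A)\ge0$.

(iii) By the definition of $\Delta_S$, we have $S=\{\Delta_S\le0\}$ if $S$ is closed and $S=\{\Delta_S<0\}$ if $S$ is open. Now apply (3.2). □

We now eliminate the parameter $u$.

**Proposition 3.3.** *If $F$ is compact-valued on $\Omega\subseteq X$, then*
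$$W(\Omega)=\{x\in\Omega:\ \Theta(z,x)\ge0\ \text{ for all }z\in\Omega\},$$
*and each $x\in W(\Omega)$ belongs to $\operatorname{argmin}_\Omega\Theta(\cdot,x)$.*

*Proof.* If $x\in\operatorname{argmin}_\Omega\Theta(\cdot,u)$ and $z\in\Omega$, then Lemma 3.2(i) gives
$$\Theta(z,x)\ge\Theta(z,u)-\Theta(x,u)\ge0.\tag{3.3}$$
Conversely, if $x\in\Omega$ and $\Theta(z,x)\ge0=\Theta(x,x)$ for all $z\in\Omega$, then $x\in\operatorname{argmin}_\Omega\Theta(\cdot,x)\subseteq W(\Omega)$. □

**Remark 3.4.** (i) For a convex cone, subadditivity follows from the convexity and positive homogeneity of the oriented distance [15], and the triangle inequality for $\mathcal D$ goes back to Ha [4]. Its analogue for the Gerstewitz function is recalled in Lemma 2.4 of [5]. Here formula (3.1) takes the place of convexity. Describing a set by its inscribed balls is an idea familiar from the medial axis transform; see [1].

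(ii) Lemma 3.2(iii) is the compact case of characterizations in [3, 8, 12]. Conditions like the one in Proposition 3.3 underlie the merit function of Liu *et al.* [13] and the gap function of Han [5], both for cone orders.

The complete scalarization theorem ([12], Thm. 3.18) also follows, without its assumption on minimal points. It is not used in the sequel.

**Corollary 3.5.** (i) *Let $S$ be closed, and let $\inf_{a\in F(x)}\Delta_S(a-b)$ be attained whenever $x,\bar x\in M$ are distinct and $b\in F(\bar x)$. Then $\bar x\in S\text{-}l\text{-Mzer}$ if and only if $\operatorname{argmin}_M\Theta(\cdot,u)=\{\bar x\}$ for some $u\in M$.*

(ii) *If $S$ is open and $F$ is compact-valued on $M$, then $S\text{-}l\text{-Mzer}=W(M)$.*

*Proof.* (i) Let $\bar x$ be a minimizer and $x\in M\setminus\{\bar x\}$. Some $b\in F(\bar x)$ satisfies $a-b\notin S$, that is, $\Delta_S(a-b)>0$, for all $a\in F(x)$. By attainment, $\Theta(x,\bar x)>0\ge\Delta_S(0_Y)\ge\Theta(\bar x,\bar x)$, so we may take $u=\bar x$.

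Conversely, let $\operatorname{argmin}_M\Theta(\cdot,u)=\{\bar x\}$, and let $x\in M$ satisfy $F(x)\preceq^l_SF(\bar x)$. For each $b\in F(\bar x)$ there is $a\in F(x)$ with $\Delta_S(a-b)\le0$. By Lemma 3.1, $\Delta_S(a-c)\le\Delta_S(b-c)$ for all $c\in Y$. Hence $\Theta(x,u)\le\Theta(\bar x,u)$, and so $x=\bar x$.

(ii) Combine Proposition 3.3 with Lemma 3.2(iii) and $\Theta(x,x)=0$. □

## 4. Continuity of the scalar map

The following fact is Theorem 4.1 of [12]. The triangle inequality reduces it to the standard observation that a continuous compact-valued map is continuous for $h$.

**Lemma 4.1.** *If $F$ is continuous and compact-valued on $X$, then $\Theta$ is continuous.*

*Proof.* Let $x_n\to x$, $u_n\to u$ and $\varepsilon>0$. Cover $F(x)$ by finitely many open balls of radius $\varepsilon$ centred in $F(x)$. For large $n$, continuity implies that $F(x_n)$ lies in their union and meets each of them, so $h(F(x_n),F(x))\le2\varepsilon$. Thus $h(F(x_n),F(x))\to0$, and likewise $h(F(u_n),F(u))\to0$.

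By Lemma 3.2(i), $\Theta(x_n,u_n)\le\Theta(x_n,x)+\Theta(x,u)+\Theta(u,u_n)$, and the same holds with $(x_n,u_n)$ and $(x,u)$ interchanged. Lemma 3.2(ii) now gives
$$|\Theta(x_n,u_n)-\Theta(x,u)|\le h(F(x_n),F(x))+h(F(u_n),F(u))\to0.\qquad\square$$

## 5. Stability of the scalarized problems

Let $(M_n)$ be a sequence of nonempty subsets of $X$. For $u\in M_n$, the perturbed scalar problem of [12] is
$$(\mathrm P_n(u))\qquad\text{Minimize }\ \Theta(x,u)\quad\text{subject to }\ x\in M_n.$$
We write
$$W_n:=W(M_n)=\bigcup_{u\in M_n}\operatorname{argmin}\mathrm P_n(u),\qquad U_n:=\{u\in M_n:\operatorname{argmin}\mathrm P_n(u)\ne\emptyset\}.$$

We can now prove the main theorem. Its conditions (a)–(c) are those of [12].

**Theorem 5.1.** *Let $0_Y\in\operatorname{cl}S$ and $S+S\subseteq S$, and suppose that*

(a) $M\subseteq\operatorname{Li}(M_n)$,

(b) *$F$ is continuous and compact-valued on $X$,*

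(c) *$e(M_n,M)\to0$ and $M$ is compact.*

*Then:*

(i) *If $S$ is closed, then*
$$S\text{-}l\text{-Mzer}\subseteq\operatorname{Li}(W_n)\iff S\text{-}l\text{-Mzer}\subseteq\operatorname{Li}(U_n).$$
*In particular, $S\text{-}l\text{-Mzer}\subseteq\operatorname{Li}(W_n)$ if for all large $n$ every problem $(\mathrm P_n(u))$ has a solution, as is the case when $M_n$ is compact.*

(ii) *If $S$ is open, then $\operatorname{Ls}(W_n)\subseteq S\text{-}l\text{-Mzer}$.*

*Proof.* We first note that, for $n_1<n_2<\cdots$,
$$\text{every sequence }x_k\in M_{n_k}\text{ has a subsequence converging to a point of }M.\tag{5.1}$$
Indeed, a nearest point $p_k\in M$ to $x_k$ satisfies $\|x_k-p_k\|\le e(M_{n_k},M)\to0$, and $M$ is compact.

(i) Proposition 3.3 gives $W_n\subseteq U_n$, which proves "$\Rightarrow$". For the converse, let $\bar x\in S\text{-}l\text{-Mzer}$. For large $n$, choose $u_n\in U_n$ with $u_n\to\bar x$, and choose $x_n\in\operatorname{argmin}\mathrm P_n(u_n)\subseteq W_n$. Then
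$$\Theta(x_n,u_n)\le\Theta(u_n,u_n)=0.\tag{5.2}$$
By (5.1), every subsequence of $(x_n)$ has a further subsequence converging to some $x\in M$. Lemma 4.1 and (5.2) give $\Theta(x,\bar x)\le0$, so $F(x)\preceq^l_SF(\bar x)$ by Lemma 3.2(iii). As $\bar x$ is a minimizer, $x=\bar x$. Hence $x_n\to\bar x$, and $\bar x\in\operatorname{Li}(W_n)$.

If $U_n=M_n$ for large $n$, then $S\text{-}l\text{-Mzer}\subseteq\operatorname{Li}(U_n)$ by (a). For compact $M_n$, the equality $U_n=M_n$ follows from Lemma 4.1.

(ii) Let $x_k\in W_{n_k}$ and $x_k\to\bar x$, where $n_1<n_2<\cdots$. Then $\bar x\in M$ by (5.1). Given $z\in M$, use (a) to choose $z_k\in M_{n_k}$ with $z_k\to z$. Proposition 3.3 gives $\Theta(z_k,x_k)\ge0$, so $\Theta(z,\bar x)\ge0$ by Lemma 4.1. By Lemma 3.2(iii), $F(z)\preceq^l_SF(\bar x)$ fails. As $z\in M$ was arbitrary, $\bar x\in S\text{-}l\text{-Mzer}$. □

Theorem 5.4 of [12] asserts the lower convergence in (i) with no solvability condition. In both parts it assumes in addition that $E_S(F(u))\neq\emptyset$ for $u\in M$, where
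$$E_S(A):=\{\bar a\in A:\ a-\bar a\notin S\ \text{ for all }a\in A\setminus\{\bar a\}\}.$$
This assumption always holds for single-valued maps, so the next example refutes the printed lower part.

**Example 5.2.** Let $Y=\mathbb R$ and $S=(-\infty,0]$, so that $\Delta_S(y)=y$.

(i) Take $X=\mathbb R$, $F(x)=\{x\}$, $M=[0,1]$ and $M_n=(0,1]$. Conditions (a)–(c) hold and $S\text{-}l\text{-Mzer}=\{0\}$. However, $\Theta(x,u)=x-u$ has no minimum over $x\in M_n$. Thus $W_n=\emptyset$ for every $n$, and $0\notin\operatorname{Li}(W_n)$.

(ii) Closedness of $M_n$ does not repair the statement. Take $X=\ell^2$ with orthonormal basis $(v_k)$, and let $F(x)=\{\|x\|\}$, $M=\{0\}$ and $M_n=\{\frac{k+1}{kn}v_k:k\ge1\}$. Each $M_n$ is closed, conditions (a)–(c) hold, and $S\text{-}l\text{-Mzer}=\{0\}$. The norm does not attain its infimum $1/n$ on $M_n$, so again $W_n=\emptyset$.

The conclusions for closed and open $S$ cannot be interchanged, even for compact $M_n$.

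**Example 5.3.** Let $X=Y=\mathbb R$, $F(x)=\{\min(0,1-x)\}$, $M=[0,1]$ and $M_n=[0,1+\frac1n]$. For both $S=(-\infty,0]$ and $S=(-\infty,0)$ we have $W_n=\{1+\frac1n\}$. In the first case $S\text{-}l\text{-Mzer}=\emptyset$ and upper convergence fails. In the second case $S\text{-}l\text{-Mzer}=[0,1]$ and lower convergence fails.

**Remark 5.4.** (i) Property (5.1) is Lemma 3.3 of Anh *et al.* [2], and the passage to the limit in part (ii) is the usual one, also used in Theorem 5.3 of [12]. For the lower part, the proof of Theorem 5.2 in [12] claims that an arbitrary feasible sequence converging to a strict scalar minimizer eventually solves the perturbed problems. This fails even for compact $M_n$: take $M_n=[0,1]$ and the sequence $(1/n)$ in Example 5.2(i). The proof above chooses solutions first and then shows that they converge.

(ii) The omitted assumption on $E_S$ is a real restriction. For instance, $E_S([0,1]^2)=\emptyset$ when $S=\{(y_1,y_2)\in\mathbb R^2:y_2\ge0\}$.

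For approximate solutions, conditions (a)–(c) alone suffice in both parts.

**Corollary 5.5.** *Let (a)–(c) hold and let $0<\varepsilon_n\to0$. Let $\widetilde W_n$ be the set of $x\in M_n$ such that $\Theta(x,u)\le\inf_{M_n}\Theta(\cdot,u)+\varepsilon_n$ for some $u\in M_n$. Then $S\text{-}l\text{-Mzer}\subseteq\operatorname{Li}(\widetilde W_n)$ if $S$ is closed, and $\operatorname{Ls}(\widetilde W_n)\subseteq S\text{-}l\text{-Mzer}$ if $S$ is open.*

*Proof.* Let $S$ be closed and let $\bar x$ be a minimizer. By (a), choose $u_n\in M_n$ with $u_n\to\bar x$. The infimum of $\Theta(\cdot,u_n)$ over $M_n$ is finite for large $n$. Otherwise there would be $z_k\in M_{n_k}$, with $n_1<n_2<\cdots$, such that $\Theta(z_k,u_{n_k})\to-\infty$, contrary to (5.1) and Lemma 4.1. Hence, for large $n$, there is $x_n\in\widetilde W_n$ with $\Theta(x_n,u_n)\le\varepsilon_n$. This inequality replaces (5.2) in the proof of Theorem 5.1(i).

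For open $S$, the first inequality in (3.3) gives $\Theta(z,x)\ge-\varepsilon_n$ for all $x\in\widetilde W_n$ and $z\in M_n$. This replaces Proposition 3.3 in the proof of Theorem 5.1(ii). □

## 6. Conclusions

For a preference set with $0_Y\in\operatorname{cl}S$ and $S+S\subseteq S$, the sup-inf oriented distance satisfies a triangle inequality on compact sets. Under conditions (a)–(c), each part of the convergence theorem of [12] then reduces to passing to the limit in one inequality. The upper part, for open $S$, holds as stated. The lower part, for closed $S$, holds exactly under the solvability condition of Theorem 5.1(i), and holds without it for approximate solutions. It remains to be examined how far compactness of the objective values can be weakened for nonconvex $S$, as is done for cone orders in [5].
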